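# Exact Worst-Case Errors for Superpositions of the Logistic and Related Sigmoidal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far an estimate of Lewicki and Marino for uniform approximation by superpositions of a sigmoidal function $g$ can be improved. For a class of functions $g$ with values in $[0,1]$, including the logistic, arctangent, Gaussian and ramp sigmoids, and for convex $\phi$, the worst error of a constant plus $n$ terms on continuous functions of $\phi$-variation at most $V$ is exactly $\frac12\phi^{-1}(\frac V{n+1})$. The weights are unrestricted. For the same $g$ we prove a converse theorem in terms of changes of variable. If $g$ ranges over all sigmoidal functions with $|g|\le M$, where $M\le n$ is an integer, and $\phi(t)=t^p$ with $p\ge1$, then the worst error has order $(MV/n)^{1/p}$.

**Keywords:** *Sigmoidal function, $\phi$-variation, lower bounds, exact constants, change of variable*

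**AMS subject classification:** 41A25, 41A30, 41A44

## 0. Introduction

A bounded function $g:\mathbb R\to\mathbb R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. With all parameters ranging over $\mathbb R$, put

$$G_n=\Big\{\sum_{i=0}^n c_ig(a_ix+b_i)\Big\},\qquad \Sigma_n=\Big\{c_0+\sum_{i=1}^n c_ig(a_ix+b_i)\Big\},$$

so that $G_{n-1}\subset\Sigma_n\subset G_n$. Distances refer to the supremum norm $\|\cdot\|$ on $[0,1]$. Throughout, $\phi$ is an increasing homeomorphism of $[0,\infty)$, and $V_\phi(f)$ is the supremum of $\sum_j\phi(|f(x_{j+1})-f(x_j)|)$ over all partitions of $[0,1]$.

Extending work of Gao and Xu [4], Lewicki and Marino [8] proved that

$$\operatorname{dist}(f,G_n)\le(1+8\|g\|_\infty)\,\phi^{-1}\big(\tfrac Cn\big)\tag{0.1}$$

whenever $f\in C[0,1]$ has the following property.

**(P)** For some $C>0$ and every $n$, one can divide $[0,1]$ into $n$ intervals on each of which the oscillation of $f$ is at most $\phi^{-1}(\frac Cn)$.

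Functions of finite $\phi$-variation have this property with $C=V_\phi(f)$.

A lower bound needs some assumption on $g$, since Maiorov and Pinkus [10] constructed an analytic increasing sigmoid for which $\Sigma_3$ is dense in $C[0,1]$. The closest lower bounds known to us concern smoothness classes. Goebbels [5] obtained sharp orders for the Heaviside, ramp and arctangent sigmoids. For the logistic function with arbitrary weights, the bounds of Maiorov and Meir [9] and of [5] lose a logarithmic factor.

Theorem 1.2 below covers the logistic function and many other sigmoids with values in $[0,1]$. For every continuous $f$ and every $n$, it identifies the supremum of $\operatorname{dist}(f\circ h,\Sigma_n)$ over changes of variable $h$ with the error of step functions having $n$ jumps. For convex $\phi$ this gives the exact worst error on classes of bounded $\phi$-variation (Theorem 2.1). It also gives a characterization of (P) (Corollary 2.3). Theorem 2.6 determines the correct dependence on $\|g\|_\infty$ in these classes. Theorem 2.7 gives the lower bound, with $2n$ in place of $n$, for every sigmoid definable in an o-minimal structure.

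The link between variation and step functions goes back to Kahane (see [1: Section 3.2]). Requiring a property after every change of variable is an idea from the theory of Fourier series [6]. The difficulty here is that terms with very large coefficients may almost cancel, and we must show that this produces no additional jumps.

## 1. Main result

An *exponential polynomial* is a finite real linear combination of functions $t^ke^{\lambda t}$, with $k\ge0$ an integer and $\lambda\in\mathbb R$.

**Definition 1.1.** A continuous sigmoidal function $g$ is *admissible* if it satisfies two conditions. First, it is analytic except at finitely many *breakpoints*, across which both one-sided branches continue analytically. Second, for some $T>0$ one of the following holds.

**(E)** On each of the half-lines $t>T$ and $t<-T$, the function $g'$ is a quotient of exponential polynomials.

**(R)** On each of these half-lines, $g''=rg'$ for a rational function $r$.

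The formulas may differ on the two half-lines. Admissible functions with values in $[0,1]$ include the Gaussian distribution function and

$$\frac1{1+e^{-t}},\quad \frac12+\frac{\arctan t}\pi,\quad \frac12+\frac t{2\sqrt{1+t^2}},\quad \frac12+\frac t{2(1+|t|)},\quad \min\{1,\max\{0,t\}\}.$$

Let $\mathcal H$ be the set of increasing homeomorphisms of $[0,1]$. For $f\in C[0,1]$ and $n\ge0$ put

$$s_n(f)=\frac12\ \min_{0=x_0\le\dots\le x_{n+1}=1}\ \max_j\ \operatorname{osc}(f;[x_j,x_{j+1}]).$$

This is the distance from $f$ to the step functions with at most $n$ jumps. Clearly $s_n(f\circ h)=s_n(f)$ for $h\in\mathcal H$.

**Theorem 1.2.** *Let $g$ be admissible. For all $f\in C[0,1]$ and $n\in\mathbb N$,*

$$\sup_{h\in\mathcal H}\operatorname{dist}(f\circ h,\Sigma_n)\ge s_n(f).\tag{1.1}$$

*If in addition $0\le g\le1$, then equality holds.*

The proof rests on four lemmas. Call a sequence $(w_m)$ *simple at $z$* if, on a fixed neighbourhood of $z$ and for large $m$,

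$$w_m(x)=\gamma_me^{p_m(x)}A(x,\theta_m).$$

Here $\gamma_m\in\mathbb R$, $\theta_m\to\theta$ in some $\mathbb R^d$, and $A$ is real analytic near $(z,\theta)$. The $p_m$ are real polynomials of bounded degree, each monotone (possibly constant) on that neighbourhood.

The first lemma is a relative of Schmidt's compactness theorem for exponential sums [11]. Its first step is the Bautin ideal argument (see [3]).

**Lemma 1.3.** *Let $(E_m)$ be a finite sum of sequences that are simple at $z$. Suppose that $\min_J|E_m|$ is bounded in $m$ for every non-degenerate compact interval $J$ in some neighbourhood of $z$. Then a subsequence of $(E_m)$ converges uniformly near $z$ to an analytic function.*

**Proof.** We pass to subsequences freely.

*Step 1.* For $A$ and $\theta_m$ as above we may write

$$A(x,\theta_m)=\nu_mB_m(x),\tag{1.2}$$

where $\nu_m\ge0$ and $B_m$ converges uniformly near $z$ to an analytic function $B\not\equiv0$.

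To see this, expand $A(x,\cdot)=\sum_k\alpha_k(\cdot)(x-z)^k$. By Cauchy's estimates, $|\alpha_k|\le CR^k$ on a complex neighbourhood $\Omega$ of $\theta$. The ring of holomorphic germs at $\theta$ is Noetherian, so some $\alpha_0,\dots,\alpha_K$ generate an ideal containing all $\alpha_k$. By the theorem on division with bounds [7: Chapter II, Section D], every bounded holomorphic $\alpha$ on $\Omega$ whose germ lies in this ideal satisfies

$$|\alpha|\le C'\big(\sup\nolimits_\Omega|\alpha|\big)\max_{l\le K}|\alpha_l|$$

on a smaller neighbourhood. Neither that neighbourhood nor $C'$ depends on $\alpha$.

Put $\nu_m=\max_{l\le K}|\alpha_l(\theta_m)|$. Then $|\alpha_k(\theta_m)|\le CC'R^k\nu_m$ for all $k$. If $\nu_m=0$ infinitely often, take $B_m=1$. Otherwise the functions $B_m=A(\cdot,\theta_m)/\nu_m$ are uniformly bounded on a disc about $z$, and each has one of its first $K+1$ Taylor coefficients equal to $\pm1$. Montel's theorem gives (1.2).

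*Step 2.* Normalize all exponents by $p_m(z)=0$. We may assume that the difference of any two exponents either converges or tends to infinity in norm. Group together the summands whose exponents have convergent differences.

The sum of a group is again simple. Indeed, factor out one exponential and the number $1+\sum|\gamma_m|$, and add to $\theta_m$ the normalized factors $\gamma_m$ and the coefficients of the differences. Applying (1.2) to each group and discarding those that vanish, we obtain

$$E_m=\sum_{l=1}^Le^{q_{l,m}}B_{l,m}\qquad\text{on }U=[z-3\delta,z+3\delta]$$

for some small $\delta>0$. The polynomials $q_{l,m}$ are monotone on $U$, and $q_{l,m}-q_{l',m}$ tends to infinity in norm for $l\ne l'$. Also $B_{l,m}\to B_l\not\equiv0$ uniformly, with $B_l$ analytic near $U$. The case $L=0$ is trivial.

*Step 3.* We may assume that the differences $q_{l,m}-q_{l',m}$, divided by their norms, converge to non-zero polynomials. Choose compact intervals $J^-\subset(z-3\delta,z-2\delta)$ and $J^+\subset(z+2\delta,z+3\delta)$ that avoid the zeros of these polynomials and of all $B_l$. On each of the two intervals one summand dominates the others. Hence, with some $c>0$,

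$$|E_m|\ge c\max_le^{q_{l,m}}\quad\text{on }J^-\cup J^+$$

for large $m$. By the hypothesis, all $q_{l,m}$ are bounded above, uniformly in $m$, at some points $x_m^\pm\in J^\pm$. By monotonicity they are bounded above on $[z-2\delta,z+2\delta]$.

Fix $l$. If $q_{l,m}$ is bounded in norm, then along a subsequence the $l$-th summand has an analytic uniform limit. Otherwise the normalized polynomials tend along a subsequence to a polynomial $q\not\equiv0$, which is monotone and non-positive on $[z-2\delta,z+2\delta]$. An interior zero would force $q$ to vanish on an interval. So $q<0$ on $[z-\delta,z+\delta]$, and there the summand tends uniformly to $0$. ∎

A sequence $(F_m)$ *jumps at $z$* if there are $u_m,v_m\to z$ with $\liminf|F_m(v_m)-F_m(u_m)|>0$. This property passes to subsequences. A point $(z_0,\dots,z_k)$ is *forbidden* for a set $\mathcal F$ of functions on $[0,1]$ if no uniformly bounded sequence in $\mathcal F$ jumps at all of $z_0,\dots,z_k$. We say that $\mathcal F$ has *property* $(J_k)$ if the forbidden points are dense in $(0,1)^{k+1}$.

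**Lemma 1.4.** *If $g$ is admissible, then $\Sigma_n$ has property $(J_n)$.*

**Proof.** Take distinct $z_0,\dots,z_n\in(0,1)$ such that no non-constant affine map sends three of them to breakpoints. This excludes only finitely many hyperplanes. Suppose that a bounded sequence $F_m\in\Sigma_n$ jumps at every $z_j$.

*Step 1: classification of the terms.* Write one term of $F_m$ as $c_mg(y_m(x))$, where $y_m(x)=a_mx+b_m$. Passing to a subsequence and absorbing constant terms, we may assume that $a_m\neq0$. The *knots* of the term are the numbers $(\tau-b_m)/a_m$, with $\tau$ a breakpoint. We may also assume that $a_m$, $b_m$, the knots, and, for $z=z_0,\dots,z_n$, the numbers $y_m(z)$ and

$$\frac{|a_m|}{1+|y_m(z)|}\tag{1.3}$$

have limits in $[-\infty,\infty]$. Put $a=\lim a_m$. We call the term

- *steep* at $z$ if (1.3) tends to infinity;
- *broken* at $z$ if $a$ is finite and one of its knots tends to $z$;
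- *regular* at $z$ otherwise.

A term is steep at no more than one point, because $|y_m(z)|+|y_m(z')|\ge|a_m||z-z'|$. Such a term is broken nowhere. If $a=0$, distinct knots move infinitely far apart, so the term is broken at no more than one point. If $0<|a|<\infty$, it is broken at no more than two of the $z_j$, by their choice.

Let a term give weight $1$ to $z_j$ if it is steep there, or broken there with $a=0$. Let it give weight $\frac12$ if it is broken there with $a\ne0$. The total weight is at most $n$, so some $z=z_j$ receives weight less than $1$. At this point all terms are regular, except possibly one that is broken with $a\ne0$.

*Step 2: all terms are regular at $z$.* We show, using only boundedness near $z$, that a subsequence of $(F_m)$ converges uniformly near $z$ to an analytic function. This rules out a jump.

Consider first a term for which $y_m(z)$ has a finite limit. Then $a$ is finite. If the limit is a breakpoint, the corresponding knot stays away from $z$. So in all cases, along a subsequence, only one analytic branch of $g$ is used on a fixed neighbourhood of $z$. The derivative of the term is therefore simple, with $p_m=0$ and $\theta_m=(a_m,y_m(z))$.

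Now let $\eta_m=y_m(z)\to+\infty$, the case of $-\infty$ being symmetric. Then

$$y_m(x)=\eta_m\big(1+\kappa_m(x-z)\big),$$

where $\kappa_m=a_m/\eta_m$ is bounded and may be assumed to converge. In particular $y_m\to+\infty$ uniformly near $z$.

Under (R), integrating the expansion of $r$ at infinity gives

$$g'(t)=e^{p(t)}t^\beta A_0(1/t)$$

for large $t$, with $p$ a polynomial, $\beta\in\mathbb R$ and $A_0$ analytic at $0$. Since $p$ is eventually monotone, the derivative of the term is simple, with $p_m=p\circ y_m$ and $\theta_m=(\kappa_m,1/\eta_m)$. In this case put $D_m=1$.

Under (E), divide the numerator and denominator of $g'$ by the leading term of the denominator. We get $g'=P/Q$, where $Q(t)\to1$ and $P,Q$ are finite combinations of functions $t^ke^{\lambda t}$ with $k\in\mathbb Z$. Each $y_m^ke^{\lambda y_m}$ is simple with an affine exponent, and so is any product of simple sequences with affine exponents. Let $D_m$ be the product of the denominators $Q(y_m)$ over all terms with $|y_m(z)|\to\infty$.

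In both cases $D_m\to1$ uniformly near $z$, and $E_m=D_mF_m'$ is a finite sum of simple sequences. The mean value theorem gives $\min_J|F_m'|\le2\sup_J|F_m|/|J|$. Thus Lemma 1.3 applies, and integration proves the assertion.

*Step 3: one term $c_mg(y_m)$ is broken at $z$, with $a\neq0$.* Here $y_m(x)\to\tau+a(x-z)$ for a breakpoint $\tau$. Let $g_-$ be the analytic continuation of the left branch of $g$ at $\tau$. The functions $R_m=(g-g_-)(y_m)$ converge uniformly near $z$ to a continuous function $R$, which is not analytic at $z$.

In $F_m-c_mR_m$ the broken term is replaced by $c_mg_-(y_m)$, whose derivative is simple with exponent $0$. So Step 2 applies to any scalar multiples of these functions that are bounded near $z$.

If $|c_m|\to\infty$, then $(F_m-c_mR_m)/c_m\to-R$, and Step 2 makes $R$ analytic, which is false. We may therefore assume that $c_m$ converges. By Step 2, a subsequence of $F_m-c_mR_m$, and hence of $F_m$, converges uniformly near $z$ to a continuous function. This contradicts the jump at $z$. ∎

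**Lemma 1.5.** *Let $f\in C[0,1]$ and $0<\rho<2s_k(f)$. Then there are points $0<u_0<v_0<\dots<u_k<v_k<1$ with $|f(v_j)-f(u_j)|>\rho$ for all $j$.*

**Proof.** Fix $\rho'\in(\rho,2s_k(f))$. Starting from $x_0=0$, let $x_{j+1}$ be the first point with $\operatorname{osc}(f;[x_j,x_{j+1}])=\rho'$. The points $x_1,\dots,x_{k+1}$ exist, since otherwise $2s_k(f)\le\rho'$. By continuity we can choose $u_j,v_j$ in $(x_j,x_{j+1})$. ∎

**Lemma 1.6.** *Let $(z_0,\dots,z_k)$ be forbidden for $\mathcal F$. Let $f\in C[0,1]$ satisfy $|f(v_j)-f(u_j)|>\rho$ for $j=0,\dots,k$. For each $\varepsilon>0$ there is $\delta>0$ such that*

$$\operatorname{dist}(f\circ h,\mathcal F)\ge\tfrac\rho2-\varepsilon$$

*whenever $h\in\mathcal H$ and, for all $j$, both $h^{-1}(u_j)$ and $h^{-1}(v_j)$ lie within $\delta$ of $z_j$. Consequently, property $(J_k)$ implies*

$$\sup_{h\in\mathcal H}\operatorname{dist}(f\circ h,\mathcal F)\ge s_k(f)\qquad(f\in C[0,1]).\tag{1.4}$$

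**Proof.** Otherwise, taking $\delta=\frac1m$, we find $h_m$ and $F_m\in\mathcal F$ with $\|f\circ h_m-F_m\|<\frac\rho2-\varepsilon$. The sequence $(F_m)$ is bounded, and its values at $h_m^{-1}(u_j)$ and $h_m^{-1}(v_j)$ differ by more than $2\varepsilon$. So it jumps at every $z_j$, which is impossible. For (1.4), apply this to the points of Lemma 1.5 and a forbidden point with $z_0<\dots<z_k$. ∎

**Proof of Theorem 1.2.** Lemmas 1.4 and 1.6 give (1.1). It remains to show that $\operatorname{dist}(f,\Sigma_n)\le s_n(f)$ for every continuous $f$ when $0\le g\le1$.

Take an optimal partition, refined if necessary so that $0=x_0<\dots<x_{n+1}=1$. Let $\mu_j$ be the midpoint of $f([x_j,x_{j+1}])$, and put

$$F_\lambda(x)=\mu_0+\sum_{j=1}^n(\mu_j-\mu_{j-1})\,g(\lambda(x-x_j)).\tag{1.5}$$

Choose small disjoint neighbourhoods of $x_1,\dots,x_n$ on which $f$ oscillates by at most $\varepsilon$, and let $\lambda\to\infty$. Outside them, $F_\lambda$ tends uniformly to the step function with values $\mu_j$. In the neighbourhood of $x_j$ it is uniformly within $o(1)$ of a convex combination of $\mu_{j-1}$ and $\mu_j$, and both numbers are within $s_n(f)$ of $f(x_j)$. Hence $\|f-F_\lambda\|\le s_n(f)+\varepsilon+o(1)$. ∎

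## 2. Further results

For $V>0$ write

$$e(\mathcal F)=\sup\{\operatorname{dist}(f,\mathcal F):f\in C[0,1],\ V_\phi(f)\le V\}.$$

Lemma 1.5 shows that

$$s_k(f)\le\tfrac12\phi^{-1}\big(\tfrac V{k+1}\big)\qquad\text{if }V_\phi(f)\le V.\tag{2.1}$$

An *$N$-zigzag of height $H$* is a continuous function made of $N$ monotone pieces, running alternately from $0$ to $H$ and from $H$ to $0$. For such $f$ and convex $\phi$,

$$V_\phi(f)\le N\phi(H),\qquad s_{N-1}(f)=\tfrac H2.\tag{2.2}$$

Indeed, $\phi$ is superadditive, so merging neighbouring increments of the same sign does not decrease a variation sum. After merging, at most $N$ non-zero increments remain, each of size at most $H$. The second formula holds because any $N-1$ points miss the interior of one piece.

**Theorem 2.1.** *Let $\phi$ be convex and let $g$ be admissible with $0\le g\le1$. Then for all $n\in\mathbb N$ and $V>0$,*

$$e(\Sigma_n)=\tfrac12\,\phi^{-1}\big(\tfrac V{n+1}\big).$$

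*If $g$ has no breakpoints, as for the logistic function, then $e(G_n)$ has the same value.*

**Proof.** Let $f$ be an $(n+1)$-zigzag of height $H=\phi^{-1}(\frac V{n+1})$. The first assertion follows from Theorem 1.2, (2.1) and (2.2). Also $e(G_n)\le e(\Sigma_n)$.

Assume that there are no breakpoints. Put $K=(2n+4)H$ and

$$\mathcal F=\big\{F\in G_n:\ K-\tfrac H2\le F\le K+\tfrac{3H}2\ \text{ on }[0,1]\big\}.$$

Suppose that a sequence $F_m\in\mathcal F$ jumps at interior points $z_0<\dots<z_n$. By Steps 1 and 2 in the proof of Lemma 1.4, along a subsequence each $z_j$ has a steep term. Thus each of the $n+1$ terms is steep at exactly one $z_j$. Let $c_{j,m}$ be the coefficient of the term that is steep at $z_j$. Off $z_j$, its factor $g(y_m)$ tends to the indicator of a half-line with endpoint $z_j$.

Fix points $t_0<z_0<t_1<\dots<z_n<t_{n+1}$ in $[0,1]$. Then

$$F_m(t_{j+1})-F_m(t_j)=\pm c_{j,m}+o\big(\max_i|c_{i,m}|\big).$$

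Hence $\limsup\max_i|c_{i,m}|\le2H$, and so $\limsup\|F_m\|\le2(n+1)H$. This contradicts $F_m\ge K-\frac H2$.

Therefore $\mathcal F$ has property $(J_n)$. The other elements of $G_n$ are at distance more than $\frac H2$ from every $K+f\circ h$. Applying (1.4) to $K+f$ gives $e(G_n)\ge\frac H2$. ∎

At the cost of a constant factor in the index, one change of variable serves for all $n$.

**Theorem 2.2.** *Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$, where $\mathcal F_n$ has property $(J_n)$. For every $f\in C[0,1]$ and every sequence $\varepsilon_n>0$ there is $h\in\mathcal H$ with*

$$\operatorname{dist}(f\circ h,\mathcal F_n)\ge s_{8n}(f)-\varepsilon_n\qquad\text{for all }n\in\mathbb N.$$

**Proof.** We may assume that $f$ is not constant. We define a strictly increasing map $\psi$, with values in $(0,1)$, successively on finite sets $\emptyset=X_0\subset X_1\subset\dots\subset(0,1)$ with $|X_m|\le6\cdot2^m$.

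At stage $m\ge1$ put $k=2^m-1$, $N=4\cdot2^m$ and $\varepsilon=\frac12\min_{n\le k}\varepsilon_n$. Choose $\rho\in(0,2s_N(f))$ with $\frac\rho2>s_N(f)-\varepsilon$. Lemma 1.5 provides $N+1$ disjoint intervals, of which at most $3\cdot2^m$ meet $X_{m-1}$. Keep $k+1$ of the others and denote them by $[u_j,v_j]$.

The points $(z_0,\dots,z_k)$ for which $\psi(u_j)=z_j$ extends $\psi$ to a strictly increasing map form a non-empty open set. Choose one that is forbidden for $\mathcal F_k$, and put $\psi(u_j)=z_j$ and $\psi(v_j)=z_j+\delta$. Here $\delta>0$ is small enough for Lemma 1.6 and for $\psi$ to remain strictly increasing into $(0,1)$. Adding at most two more points, we ensure that both the domain and the range of $\psi$ contain the $m$-th rational number of $(0,1)$. The new domain $X_m$ has at most $3\cdot2^m+2\cdot2^m+2\le6\cdot2^m$ points.

In the limit, $\psi$ is an increasing bijection between dense subsets of $(0,1)$, so it extends to an element of $\mathcal H$. Let $h=\psi^{-1}$. For $2^{m-1}\le n\le2^m-1$, stage $m$ gives

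$$\operatorname{dist}(f\circ h,\mathcal F_n)\ge\operatorname{dist}(f\circ h,\mathcal F_k)\ge s_N(f)-2\varepsilon\ge s_{8n}(f)-\varepsilon_n.\qquad∎$$

**Corollary 2.3.** *Let $g$ be admissible with $0\le g\le1$. A function $f\in C[0,1]$ has property* (P) *if and only if for every $h\in\mathcal H$ there is $C_h>0$ with*

$$\operatorname{dist}(f\circ h,G_n)\le\tfrac12\phi^{-1}\big(\tfrac{C_h}n\big)\qquad\text{for all }n\in\mathbb N.\tag{2.3}$$

**Proof.** Property (P) says that $(k+1)\phi(2s_k(f))$ is bounded. It implies (2.3) by Theorem 1.2.

Conversely, choose $\varepsilon_n>0$ with $\phi(t+2\varepsilon_n)\le\phi(t)+\frac1n$ for $0\le t\le2\|f\|$. Take $h$ from Theorem 2.2 with $\mathcal F_n=\Sigma_n$. Since $G_n\subset\Sigma_{n+1}$, inequality (2.3) yields $\phi(2s_{8n+8}(f))\le\frac{C_h+1}n$. As $s_k(f)$ is non-increasing, (P) follows. ∎

**Example 2.4.** Let $g$ be as in Corollary 2.3 and let $f(x)=x$, so that $s_k(f)=\frac1{2k+2}$. Theorems 1.2 and 2.2 give a single continuous increasing function $h$ with

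$$\frac1{16n+19}\le\operatorname{dist}(h,G_n)\le\frac1{2n+2}\qquad\text{for all }n\in\mathbb N.$$

In particular, for the logistic sigmoid the rate of Gao and Xu cannot in general be improved, even along a subsequence.

We turn to the factor $1+8\|g\|_\infty$ in (0.1). Put $\sigma(t)=\frac12+\frac1\pi\arctan t$, and write $[F]=F(+\infty)-F(-\infty)$ for superpositions regarded as functions on $\mathbb R$.

**Lemma 2.5.** *Let each $F_m$ be a constant plus a fixed number of terms $c_m\sigma(y_m)$, with oscillation at most $\omega$ on a fixed compact interval $U$ centred at $z$. Suppose that for each term the ratio* (1.3) *either is bounded or tends to infinity. Let $S_m$ be the sum of the terms steep at $z$. Then, along a subsequence,*

$$\limsup_m\operatorname{osc}(S_m;\mathbb R)\le\omega,\qquad\lim_{\delta\to0}\limsup_m\big|F_m(z+\delta)-F_m(z-\delta)-[S_m]\big|=0.$$

**Proof.** The derivative of a non-constant term has its poles at distance $\sqrt{1+y_m(z)^2}/|a_m|$ from $z$. So the poles of $S_m'$ tend to $z$, while those of $(F_m-S_m)'$ stay away from $z$.

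Write $F_m'=P_m/Q_m$ with polynomials of bounded degree and $Q_m$ of norm one. Since $F_m$ has a bounded number of monotone pieces, $\int_U|F_m'|$ is bounded. Hence $P_m$ is bounded, and we may assume that $P_m\to P$ and $Q_m\to Q\not\equiv0$. By Fatou's lemma $P/Q$ is integrable on $U$, so it has no pole at $z$.

Consequently, for every small $\rho>0$, the functions $F_m'$ converge uniformly on the circle $|\zeta-z|=\rho$ to a function holomorphic in the closed disc. For large $m$ the integral

$$\frac1{2\pi i}\oint_{|\zeta-z|=\rho}\frac{F_m'(\zeta)}{\zeta-x}\,d\zeta$$

equals $(F_m-S_m)'(x)$ inside the circle and $-S_m'(x)$ outside it. Thus $(F_m-S_m)'$ is uniformly bounded near $z$, and $S_m'\to0$ uniformly on $|x-z|=2\rho$.

The function $(x-z)^2S_m'(x)$ is holomorphic at infinity, and $\rho$ is arbitrarily small. By the maximum principle, the variation of $S_m$ on $\mathbb R\setminus[z-\delta,z+\delta]$ tends to $0$ for every $\delta>0$. On $[z-\delta,z+\delta]$ the oscillation of $F_m-S_m$ is $O(\delta)$. Both assertions follow. ∎

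**Theorem 2.6.** *Let $\phi$ be convex and $M\in\mathbb N$.*

(i) *For every sigmoidal $g$ with $|g|\le M$ and all $n$ and $V$,*

$$e(\Sigma_n)\le\tfrac32\,\phi^{-1}\big(\tfrac{MV}n\big).$$

(ii) *There is an analytic admissible $g$ with $|g|\le M$ such that, for all $n$ and $V$,*

$$e(\Sigma_n)\ge\tfrac14\,\phi^{-1}\big(\tfrac{MV}{4n+M}\big).$$

**Proof.** (i) Use (1.5) with $k=\lfloor n/M\rfloor$ jumps. Split the jump at each $x_j$ into $M$ equal jumps, placed at distinct points close to $x_j$. Each has size at most $2s_k(f)/M$. As $\lambda\to\infty$, at every $x$ all terms but at most one are within $o(1)$ of their step values. So near $x_j$ the superposition is within $2s_k(f)+o(1)$ of a convex combination of $\mu_{j-1}$ and $\mu_j$. Hence $\operatorname{dist}(f,\Sigma_n)\le3s_k(f)$, and (2.1) applies.

(ii) Choose algebraically independent $t_1<\dots<t_{2M}$. Comparing ratios of differences shows that the identity is the only non-constant affine map sending three of these points into the set $\{t_l\}$. Put $d_0=0$, $d_l=(-1)^lM$ for $0<l<2M$, $d_{2M}=1$, and

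$$g_\varepsilon(t)=\sum_{l=1}^{2M}(d_l-d_{l-1})\,\sigma\Big(\frac{t-t_l}\varepsilon\Big).$$

This function is analytic and admissible. By summation by parts, its values are convex combinations of the $d_l$, so $|g_\varepsilon|\le M$. Note that $|d_l-d_{l-1}|\ge M$.

We claim that for small $\varepsilon$ every sum $F$ of at most $M/4$ terms $c\,g_\varepsilon(ax+b)$ satisfies

$$|[F]|\le\tfrac3{10}\operatorname{osc}(F;\mathbb R).\tag{2.4}$$

Otherwise there are $\varepsilon_m\to0$ and $F_m=\sum_{i=1}^Kc_{i,m}g_{\varepsilon_m}(y_{i,m})$, with fixed $K\le M/4$ and non-constant affine $y_{i,m}$, such that $\operatorname{osc}(F_m;\mathbb R)=1$ and $|[F_m]|>\frac3{10}$. We may assume that each map $y_{i,m}\circ y_{j,m}^{-1}$ either tends to the identity or stays away from it, and that its values at the $t_l$ converge in $[-\infty,\infty]$. Convergence to the identity divides the indices into equivalence classes.

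Fix a class $I$ and $i\in I$, and use $y_{i,m}(x)$ as the variable. The $j$-th term consists of arctangents centred at the points $y_{i,m}\circ y_{j,m}^{-1}(t_l)$. An arctangent can be steep only at the limit of its centres. If $j\in I$, the $l$-th arctangent is steep at $t_l$. If $j\notin I$, at most two of the $t_l$ are limits of centres, since three would force convergence to the identity.

As $2K<2M$, there is an $l$ such that the arctangents steep at $t_l$ are exactly the $l$-th ones of the terms in $I$. Along a subsequence, Lemma 2.5 gives

$$\limsup_m\,M\Big|\sum_{j\in I}c_{j,m}\Big|\le1.$$

Within a class the slopes eventually have the same sign. Treating the classes in turn, we obtain $\limsup|[F_m]|\le K/M\le\frac14$, a contradiction. This proves (2.4). Fix such an $\varepsilon$ and let $g=g_\varepsilon$.

Put $N=\lfloor4n/M\rfloor+1$ and $H=\phi^{-1}(V/N)$, and fix $0<z_1<\dots<z_N<1$. For large $m$, let $f_m$ be an $N$-zigzag of height $H$ whose $j$-th transition takes place within $\frac1m$ of $z_j$. If $e(\Sigma_n)<\frac H4$, there are $F_m\in\Sigma_n$ with $\|f_m-F_m\|<\frac H4$. Then $F_m$ has oscillation at most $\frac{3H}2$ on $[0,1]$, and for small $\delta$ and large $m$,

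$$|F_m(z_j+\delta)-F_m(z_j-\delta)|\ge\tfrac H2.$$

Pass to a subsequence on which all ratios (1.3) at the $z_j$ have limits. Some $z_j$ has at most $n/N<M/4$ steep terms. Let $S_m$ be their sum. Since $\varepsilon$ is fixed, the ratio (1.3) of a term is comparable to that of each of its arctangents. So Lemma 2.5 gives $\limsup\operatorname{osc}(S_m;\mathbb R)\le\frac{3H}2$ and $\liminf|[S_m]|\ge\frac H2$, contrary to (2.4). Hence $e(\Sigma_n)\ge\frac H4$, and (ii) follows from $N\le\frac{4n+M}M$. ∎

Thus, for $\phi(t)=t^p$ with $p\ge1$ and for $n\ge M$, the worst error over all sigmoidal $g$ with $|g|\le M$ has order $(MV/n)^{1/p}$. The linear dependence on $\|g\|_\infty$ in (0.1) is necessary for $p=1$, and for $p>1$ the correct factor is $\|g\|_\infty^{1/p}$.

Our last theorem trades admissibility for a factor $2$ in the index. "Definable" refers to a fixed o-minimal expansion of the real field. We use the following facts from [2]. Definable subsets of $\mathbb R$ have finite boundary. Definable families of non-empty sets have definable selections. A definable set with finite fibres over $\mathbb R^k$ has dimension at most $k$, and neither projection nor closure increases dimension. A related dimension count for shattering is due to Sontag [12].

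**Theorem 2.7.** *If the sigmoidal function $g$ is definable, then $\Sigma_n$ has property $(J_{2n})$. Hence* (1.1) *holds with $s_{2n}(f)$ in place of $s_n(f)$, and for convex $\phi$,*

$$e(\Sigma_n)\ge\tfrac12\phi^{-1}\big(\tfrac V{2n+1}\big).$$

**Proof.** For $\theta=(a_1,b_1,\dots,a_n,b_n)$, let $W_\theta$ be the span of $1$ and the functions $g(a_ix+b_i)$ on $[0,1]$. Fix $B,q\in\mathbb N$. The ball of radius $B$ in $W_\theta$ contains a $\frac1q$-net $F_{1,\theta},\dots,F_{L,\theta}$, with $L$ independent of $\theta$. We may select its coefficients definably in $\theta$.

Let $K_\theta$ be the union of the boundaries of the sets $\{x:F_{l,\theta}(x)>\nu/q\}$, over $l\le L$ and integers $|\nu|\le Bq$. Each $K_\theta$ is finite. So the closure $Z_{B,q}$ of $\bigcup_\theta K_\theta^{2n+1}$ has dimension at most $2n$ and is nowhere dense in $\mathbb R^{2n+1}$.

Suppose that $F\in W_\theta$, $\|F\|\le B$ and $|F(v)-F(u)|>\frac3q$. Then an element of the net changes by more than $\frac1q$ between $u$ and $v$, so the interval between them meets $K_\theta$. Hence, if a bounded sequence in $\Sigma_n$ jumps at $z_0,\dots,z_{2n}$, the point $(z_0,\dots,z_{2n})$ lies in some $Z_{B,q}$. By Baire's theorem the forbidden points are dense. The remaining assertions follow from (1.4) and (2.2). ∎

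**Remark 2.8.** By Wilkie's theorem [13], Theorem 2.7 covers the Gompertz function $\exp(-e^{-t})$, which is not admissible. We do not know whether (1.1) holds for every continuous definable sigmoid. Also, our lower bounds use very steep functions, so they do not remove the logarithmic gap in [5, 9] for the logistic sigmoid on Hölder classes.
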